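# Eigenfunction entropy and level compressibility in the critical ensemble of power-law random banded matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian $N\times N$ matrices whose entries decay as $b/|i-j|$, with $b$ arbitrary and fixed. We prove that, at every energy $E$, the variance-to-mean ratio of the number of levels in $(E,E+\omega)$ has a limit $\chi(E,\omega)$ as $N\to\infty$. We then prove that the mean Shannon entropy of the eigenfunctions at $E$ equals
$$\int_{1/N}^1[1-\chi(E,\omega)]\,\frac{d\omega}{\omega}+O(\ln\ln N).$$
Hence, whenever the level compressibility $\chi=\lim_{\omega\to0}\chi(E,\omega)$ exists, so does the information dimension $D_1$, and $\chi+D_1=1$. This is the relation conjectured by Bogomolny and Giraud. The same function $\chi(E,\omega)$ is measured by all windows containing many more than $\ln^8N$ levels. We do not prove that the limit $\omega\to0$ exists, and we do not treat the compressibility defined through windows with a bounded number of levels.

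## I. Introduction.

The power-law random banded matrices (PRBM) of Mirlin, Fyodorov, Dittes, Quezada and Seligman [1] have independent Gaussian entries $H_{ij}$ of size $a(|i-j|)$, where
$$a(r)=\min\{1,(b/r)^{\alpha}\}.\tag{1}$$
At $\alpha=1$ they were predicted to be critical for every $b$, and they have become a standard model of the Anderson transition [2]. Criticality is expected to show up in two ways. The eigenfunctions are multifractal, with dimensions $D_q$; in particular, their entropy grows as $D_1\ln N$. The variance of the number of levels in a window is a fraction $\chi$ of the mean.

The question of how these two properties are connected was raised already in [1]. The values found there for $b\gg1$ agree with the formula $\chi=(1-D_2)/2$ of Chalker, Kravtsov and Lerner [3]. That formula was later found to hold only at weak multifractality [4]. Bogomolny and Giraud [5] conjectured that the exact relation is
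$$\chi+D_1=1,\tag{2}$$
with the PRBM as their first example. For this ensemble the evidence consists of first-order expansions at small and large $b$, and of numerical data at intermediate $b$ [5,6]. We know of no proof for any value of $b$. The rigorous results on the critical PRBM in [7] concern localization lengths, and require $b$ to grow as a power of $N$.

In the present paper we express the entropy through the level number variance, for every fixed $b$ and at every energy. Relation (2) follows whenever $\chi$ exists, with $\chi$ defined by taking $N\to\infty$ first and then shrinking the energy window.

We start from spectral averaging over one diagonal entry [8,9]. It relates the two quantities up to a remainder, which is a covariance between a sum of local densities of states and a logarithmic determinant. The difficulty is to bound this covariance at a critical point with no small parameter. We show that cutting an interval of length $\ell$ out of the sample changes the logarithmic determinant by only $O(\ln^4\ell)$. On the other hand, a uniform shift of the potential in the interval by $\ell^{-1/2}$ is a typical fluctuation. Together these facts make the averaged density of states in the interval almost independent of its surroundings, and the remainder can be summed over scales. Comparing a boundary effect with a bulk fluctuation in this way is an idea from the theory of random fields [10] and from the finite-size bound of [11].

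## II. The ensemble and the main results.

Let $H$ be an $N\times N$ real symmetric or complex Hermitian matrix. Its entries $H_{xy}$, $x\le y$, are independent centered Gaussian variables, circularly symmetric off the diagonal in the complex case. We write $v_x=H_{xx}$ and assume
$$\mathbb E\,v_x^2=\sigma^2>0,\qquad \mathbb E|H_{xy}|^2\le\frac{b^2}{d(x,y)^2}\quad(x\ne y),\tag{3}$$
where $d(x,y)=\min(|x-y|,N-|x-y|)$. The restriction $H_J$ of $H$ to an interval $J$ again satisfies (3).

We call the ensemble *translation invariant* if $\mathbb E|H_{xy}|^2=a(|x-y|)^2$ for $x\neq y$, with a function $a(r)\le b/r$ independent of $N$. This includes (1) for all $\alpha\ge1$ and $b>0$. The periodic versions used in [5,6] satisfy (3) after a change of $b$.

Let $\lambda_i,\psi_i$ be the eigenvalues, which are almost surely simple, and the normalized eigenvectors. The density of states $\nu_N$ and the average over levels at energy $E$ are defined by
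$$N\nu_N(E)\,\langle f\rangle_E=\mathbb E\sum_i\delta(E-\lambda_i)\,f(H,\lambda_i,\psi_i),\qquad\langle1\rangle_E=1 .$$
Section III gives these quantities a meaning at every $E$. With $G(z)=(H-z)^{-1}$, put
$$S_N(E)=\Big\langle-\sum_x|\psi(x)|^2\ln|\psi(x)|^2\Big\rangle_E ,$$
$$\Lambda_N(E,\eta)=\Big\langle\sum_x|\psi(x)|^2\ln\big(1+|G_{xx}(E+i\eta)|\big)\Big\rangle_E .$$
The first is the eigenfunction entropy. The second measures how singular the local spectrum is at resolution $\eta$.

Finally, let $\mathcal N(E_1,E_2)$ be the number of levels in the open interval $(E_1,E_2)$, and put
$$\Gamma(E_1,E_2)=\operatorname{Var}\mathcal N(E_1,E_2),\qquad \chi_N(E,\omega)=\frac{\Gamma(E,E+\omega)}{\mathbb E\,\mathcal N(E,E+\omega)} .$$

In the following statements $E$ is any real number. The constants depend only on $b$, $\sigma$ and an upper bound for $|E|$.

**Theorem 1.** *Let the ensemble be translation invariant. For $0<\omega\le1$ the limit $\chi(E,\omega)=\lim_{N\to\infty}\chi_N(E,\omega)$ exists, and*
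$$\chi(E,\omega)\le C,\qquad\Big|\sqrt{\chi_N(E,\omega)}-\sqrt{\chi(E,\omega)}\Big|\le\frac{C\ln^4(2N)}{\sqrt{N\omega}}.\tag{4}$$
*As $N\to\infty$,*
$$S_N(E)=\int_{1/N}^1\big[1-\chi(E,\omega)\big]\frac{d\omega}\omega+O(\ln\ln N),\tag{5}$$
*and, uniformly for $1/N\le\eta\le1$,*
$$\Lambda_N(E,\eta)=\int_\eta^1\chi(E,\omega)\frac{d\omega}\omega+O(\ln\ln N).\tag{6}$$

Dividing (5) by $\ln N$ gives the conjectured relation.

**Corollary.** *For a translation invariant ensemble, the limit $D_1=\lim S_N(E)/\ln N$ exists if and only if the limit*
$$\chi=\lim_{N\to\infty}\frac1{\ln N}\int_{1/N}^1\chi(E,\omega)\frac{d\omega}{\omega}$$
*exists, and then $\chi+D_1=1$. In particular, this is the case if $\chi(E,\omega)\to\chi$ as $\omega\to0$.*

Theorem 1 rests on a finite-size statement that needs no translation invariance. Throughout, we write
$$L=\ln N,\qquad\eta_0=L^{-20},$$
and take $N$ so large that $1/N<\eta_0<1$.

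**Theorem 2.** *Assume only (3). Then $\chi_N(E,\omega)\le C$ for $\omega\le\eta_0$, and*
$$\Lambda_N(E,\eta)=\int_\eta^{\eta_0}\chi_N(E,\omega)\frac{d\omega}\omega+O(\ln\ln N)\qquad(0<\eta\le\eta_0),\tag{7}$$
$$S_N(E)=\ln N-\int_{1/N}^{\eta_0}\chi_N(E,\omega)\frac{d\omega}\omega+O(\ln\ln N).\tag{8}$$

Thus (2) also holds in the periodic models if $\chi_N$ has a plateau, that is, if $\chi_N(E,\omega_N)\to\chi$ whenever $\omega_N\to0$ and $N\omega_N\to\infty$.

In Secs. III–VI the constants depend on $b$ and $\sigma$ only. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $\operatorname{sd}$ for its standard deviation.

## III. Entropy and level correlations: General formulas.

### A. Averages at a fixed energy.

Let $p$ be the Gaussian density of $v_x$. Let $H^{(x)}$ be the matrix with site $x$ removed, and $h_x$ the column that couples $x$ to the other sites. The function
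$$u_x(z)=z+h_x^\dagger(H^{(x)}-z)^{-1}h_x$$
does not depend on $v_x$, and
$$G_{xx}(z)=\frac1{v_x-u_x(z)},\qquad\det(H-z)=(v_x-u_x(z))\det(H^{(x)}-z).\tag{9}$$

A given real $E$ is almost surely not an eigenvalue of $H^{(x)}$. Let $H^{x,E}$ be $H$ with $v_x$ replaced by $u_x(E)$. It has $E$ as a simple eigenvalue, and the corresponding eigenvector is locally continuous in $E$.

By (9), the spectral measure at $x$ has atoms of mass $1/u_x'(\lambda)$ at the roots of $u_x(\lambda)=v_x$. Changing the variable $v_x$ to $\lambda$ gives
$$\mathbb E\sum_i|\psi_i(x)|^2f(H,\lambda_i)=\int dE\;\mathbb E\big[p(u_x(E))\,f(H^{x,E},E)\big].\tag{10}$$
Put $Y=\sum_xp(u_x(E))$. Summing (10) over $x$, we obtain
$$N\nu_N(E)=\mathbb EY,\qquad N\nu_N(E)\langle f\rangle_E=\sum_x\mathbb E\big[p(u_x(E))f(H^{x,E},E)\big].$$
We use these expressions at every $E$. They give the Wegner bound $\nu_N\le\max p$, and they are continuous in $E$ for bounded continuous observables.

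For a function $f(H)$, define its covariance with the level density at $E$ by
$$\mathcal C_E(f)=N\nu_N(E)\big(\langle f\rangle_E-\mathbb Ef\big).$$
Let $\mathbb E_x$ be the average over $v_x$. Since $u_x$ is independent of $v_x$,
$$\mathcal C_E(f)=\sum_x\mathbb E\Big[p(u_x(E))\big(f(H^{x,E})-\mathbb E_xf\big)\Big]+\operatorname{Cov}(Y,f).\tag{11}$$

### B. The logarithmic determinant.

Take $f=F(z)=\ln|\det(H-z)|$ with $z=E+i\eta$. Write $u=u_x(E)$ and $w=u_x(z)$. By (9),
$$f(H^{x,E})-\mathbb E_xf=\ln|u-w|-\int\ln|v-w|\,p(v)\,dv .$$
For every real $v$,
$$\Big|\ln|v-w|-\ln(1+|w|)+\ln\Big(1+\frac1{|v-w|}\Big)\Big|\le\ln(1+|v|).$$
Also, $\int\ln(1+|v-w|^{-1})\,p(v)\,dv\le C$ uniformly in $w$. Using the inequality both under the integral and at $v=u$, we get
$$f(H^{x,E})-\mathbb E_xf=-\ln\Big(1+\frac1{|u-w|}\Big)+O\big(\ln(2+|u|)\big).$$

Here $1/(u-w)$ is $G_{xx}(z)$ for the matrix $H^{x,E}$, and $p(u)\ln(2+|u|)$ is bounded. By (10) and continuity in $E$, the sum in (11) therefore equals $-N\nu_N\Lambda_N(E,\eta)+O(N)$.

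We apply this to the difference
$$g=F(E+i\eta_0)-F(E+i\eta),\qquad0<\eta\le\eta_0,$$
and find
$$\mathcal C_E(g)=N\nu_N(E)\big[\Lambda_N(E,\eta)-\Lambda_N(E,\eta_0)\big]+\operatorname{Cov}(Y,g)+O(N).\tag{12}$$

At a simple eigenvalue $E$ one has $|\psi(x)|^2\le\eta|G_{xx}(E+i\eta)|\le1$, and the middle quantity tends to $|\psi(x)|^2$ as $\eta\to0$. Hence, by dominated convergence,
$$0\le\Lambda_N(E,\eta)\le\ln(1+1/\eta),\qquad\lim_{\eta\to0}\big[\Lambda_N(E,\eta)+\ln\eta\big]=-S_N(E).\tag{13}$$

### C. The number variance.

The function $g$ is a superposition of level counts:
$$g=\int_0^\infty k(\omega)\,\mathcal N(E-\omega,E+\omega)\,d\omega,\qquad k(\omega)=\frac\omega{\omega^2+\eta^2}-\frac\omega{\omega^2+\eta_0^2}.\tag{14}$$
Since $0\le k(\omega)\le\min(\omega^{-1},\eta_0^2\omega^{-3})$,
$$\int_0^\infty k(\omega)\,\omega^{1/2}\,d\omega\le C\eta_0^{1/2}.\tag{15}$$

Let $\mathcal N=\mathcal N(E_1,E_2)$. Counting each pair of levels by its upper member gives
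$$\mathbb E\,\mathcal N(\mathcal N-1)=2\int_{E_1}^{E_2}N\nu_N(s)\,\langle\mathcal N(E_1,s)\rangle_s\,ds .$$
There is a similar formula with the lower member. The integrand is jointly continuous for $E_1<s$. Indeed, $u_x(E_1)-u_x(s)$ is a nonzero rational function of the diagonal entries, so almost surely $E_1$ is not an eigenvalue of $H^{x,s}$.

It follows that $\Gamma$ is continuously differentiable for $E_1<E_2$, with
$$\partial_2\Gamma=N\nu_N(E_2)\big[1+2\langle\mathcal N\rangle_{E_2}-2\mathbb E\mathcal N\big],\qquad-\partial_1\Gamma=N\nu_N(E_1)\big[1+2\langle\mathcal N\rangle_{E_1}-2\mathbb E\mathcal N\big].$$
Put $T=(\partial_1+\partial_2)\Gamma$ and $\bar\Gamma(\omega)=\frac12[\Gamma(E-\omega,E)+\Gamma(E,E+\omega)]$. Then
$$\begin{aligned}\mathcal C_E\big(\mathcal N(E-\omega,E+\omega)\big)&=\tfrac12\partial_2\Gamma(E-\omega,E)-\tfrac12\partial_1\Gamma(E,E+\omega)\\&=\bar\Gamma'(\omega)+\tfrac12T(E-\omega,E)-\tfrac12T(E,E+\omega).\end{aligned}\tag{16}$$

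Equations (12)–(16) connect the entropy to the number variance. It remains to bound $\operatorname{Cov}(Y,g)$ and $T$.

## IV. Cutting the sample.

### A. A moment bound.

We use the following form of Minami's estimate [12], proved in [13]. If $Z$ is an $m\times m$ matrix with $\operatorname{Im}Z=(Z-Z^\dagger)/2i>0$, then
$$\int_{\mathbb R^m}\det\operatorname{Im}\big(\operatorname{diag}(v)-Z\big)^{-1}dv\le\pi^m.\tag{17}$$
We also use the Wegner and Minami bounds [8,12,13] for the number of levels of $H_J$ in a window of width $\omega$:
$$\mathbb E\mathcal N\le C|J|\omega,\qquad\mathbb E\,\mathcal N(\mathcal N-1)\le C(|J|\omega)^2.\tag{18}$$

**Lemma 1.** *Let $A=\operatorname{diag}(v_1,\dots,v_n)+A_0$, where $A_0$ is fixed and $\operatorname{Im}A_0\le0$. If $0<\theta\le1$ and $n\theta\le4$, then*
$$\big\|\operatorname{Tr}|(A-i\theta)^{-1}|\big\|_8\le C(n\theta)^{1/8}\theta^{-1}\ln(2/\theta).$$

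*Proof.* For $t>0$ put $P=t\operatorname{Im}(A-it)^{-1}$ and $X_t=\operatorname{Tr}P$. Since $0\le P\le1$, we have $2^{X_t}\le\det(1+P)$. Expand this determinant in principal minors. By Schur's formula, (17) applies to each minor, so
$$\mathbb E\,2^{X_t}\le(1+Ct)^n\le e^{Cnt}.$$
For $nt\le1$ use $X^8\le C(2^X-1)$, and for $nt>1$ use the exponential tail. This gives
$$\|X_t\|_8\le C\big[(nt)^{1/8}+nt\big].$$

Let $\varrho(t)$ be the number of singular values of $A-i\theta$ not exceeding $t$. It vanishes for $t<\theta$. For $t\ge\theta$, the matrix $A-it$ has at least $\varrho(t)$ singular values not exceeding $2t$. Hence
$$\varrho(t)\le4t^2\operatorname{Tr}|(A-it)^{-1}|^2\le4X_t ,$$
and
$$\operatorname{Tr}|(A-i\theta)^{-1}|=\int_\theta^\infty\varrho(t)\frac{dt}{t^2}\le n+4\int_\theta^1X_t\frac{dt}{t^2}.$$
The $L^8$ norm of the right side is at most $C[n^{1/8}\theta^{-7/8}+n\ln(2/\theta)]$. The claim follows because $n\theta\le4$. ∎

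### B. The cost of a cut.

For $\operatorname{Im}z>0$ and $\operatorname{Im}A\le0$, let $\Phi(A)=\operatorname{Tr}\ln[i(A-z)]$, with the principal branch. The real part of $\Phi(H)$ is $F(z)$. As $z\to E$, its imaginary part tends almost surely to $\pi N/2-\pi\mathcal N(-\infty,E)$.

**Lemma 2.** *Let $B$ be an interval of $\ell$ sites, and let $\xi_B=\Phi(H)-\Phi(H_B)-\Phi(H_{B^c})$. Then, uniformly in $N$ and in $\operatorname{Im}z\ge0$,*
$$\|\xi_B\|_4\le C\ln^4(2\ell).$$

*Proof.* By Fatou's lemma we may assume $\operatorname{Im}z>0$. Write $H=H^0+W$ with $H^0=H_B\oplus H_{B^c}$. We switch on an absorbing potential near the cut, remove $W$, and switch the absorption off.

Let $d_x$ be the distance from $x$ to the other side of the cut. The shell $R_j=\{x:2^j\le d_x<2^{j+1}\}$ has at most $4\cdot2^j$ sites. Define a diagonal matrix $\gamma$ by
$$\gamma_x=c_j:=2^{-j}\min(1,\ell2^{-j}),\qquad x\in R_j .$$
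For $x\in B$ we have $d_x\le\ell$ and $\gamma_x\ge1/d_x$. For $y\notin B$ we have $\gamma_y\ge\min(1/d_y,\ell/d_y^2)$. Since $d(x,y)\ge\max(d_x,d_y)$, assumption (3) gives
$$\mathbb E|W_{xy}|^2\le b^2\gamma_x\gamma_y.\tag{19}$$

Let $H'$ be any Hermitian matrix with diagonal $v$ and fixed off-diagonal entries. For $0<s\le1$ put
$$G^s=(H'-z-is\gamma)^{-1},\qquad M_s=\sum_x\gamma_x|G^s_{xx}| .$$
Condition on the potential outside $R_j$. By Schur's formula, the $R_j$ block of $G^s$ then has the form treated in Lemma 1, with $\theta=sc_j$. Since $c_j\ge4^{-j}$, summation over the shells yields
$$\|M_s\|_8\le Cs^{-7/8}\ln\frac2s\sum_{j\ge0}(j+1)\min(1,\ell2^{-j})^{1/8}\le Cs^{-7/8}\ln\frac2s\,\ln^2(2\ell).\tag{20}$$
Now $|\partial_s\Phi(H'-is\gamma)|\le M_s$, and (20) is integrable in $s$. Thus, for both $H'=H$ and $H'=H^0$,
$$\|\Phi(H')-\Phi(H'-i\gamma)\|_4\le C\ln^2(2\ell).$$

It remains to compare $\phi(W)=\Phi(H^0+W-i\gamma)$ with $\phi(0)$. Let $W'$ be an independent copy of $W$, with expectation $\mathbb E'$. The first two derivatives of $\phi$ in the direction $W'$ are $\operatorname{Tr}G^1W'$ and $-\operatorname{Tr}(G^1W')^2$. The resolvent identity gives $\sum_y\gamma_y|G^1_{xy}|^2\le\operatorname{Im}G^1_{xx}$. Together with (19), this implies
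$$\mathbb E'|\operatorname{Tr}G^1W'|^2\le C\sum_{x,y}\gamma_x\gamma_y|G^1_{xy}|^2\le CM_1,$$
$$\big|\mathbb E'\operatorname{Tr}(G^1W')^2\big|\le C\sum_{x,y}\gamma_x\gamma_y\big(|G^1_{xx}G^1_{yy}|+|G^1_{xy}|^2\big)\le C(M_1^2+M_1).$$

The Maurey–Pisier inequality [14] states that, for a smooth function of a Gaussian vector,
$$\|\phi(W)-\mathbb E_W\phi\|_4\le\tfrac\pi2\,\|D\phi(W)[W']\|_4 .$$
Given $H$, the derivative on the right is Gaussian. So the first estimate and (20) bound the right side by $C\ln(2\ell)$.

For the mean, the heat equation gives
$$\mathbb E_W\phi-\phi(0)=\tfrac12\int_0^1\mathbb E_W\mathbb E'\,D^2\phi(\sqrt rW)[W',W']\,dr .$$
By the second estimate and (20), its $L^4$ norm is at most $C\ln^4(2\ell)$. ∎

## V. Multiscale treatment.

### A. Decomposition into blocks.

Let $f$ be $F(z)$, or $\mathcal N(-\infty,E)$, or a difference of two such statistics. Fix $n\ge1$. Let $\mathcal P_j$ be the partition of the sites into consecutive intervals of length $2^jn$, the last one possibly shorter.

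If $J\in\mathcal P_j$ consists of two intervals $J_1,J_2\in\mathcal P_{j-1}$, put
$$\zeta_J=f(H_J)-f(H_{J_1})-f(H_{J_2}).$$
Otherwise put $\zeta_J=0$. Then
$$f(H)=\sum_{B\in\mathcal P_0}f(H_B)+\sum_{j\ge1}\sum_{J\in\mathcal P_j}\zeta_J.\tag{21}$$
Lemma 2 gives $\|\zeta_J\|_4\le C\ln^4(2|J|)$. At a given level $j$ the $\zeta_J$ are independent, and at most $2N/(2^jn)$ of them are nonzero. Summing the standard deviations of the levels, we get
$$\operatorname{sd}\Big(f(H)-\sum_{B\in\mathcal P_0}f(H_B)\Big)\le C\sqrt{N/n}\,\ln^4(2n).\tag{22}$$

For a window of width $\omega$, choose $n=\lceil1/\omega\rceil$. The count in a block $B$ has variance at most $C|B|\omega$, by (18) if $\omega<1$ and trivially otherwise. Apply (22) to $H_J$, noting that no cut is made if $n\ge|J|$. For every interval $J$ and every $\omega>0$ we obtain
$$\operatorname{sd}\mathcal N(H_J)\le C\sqrt{|J|\omega}\;L^4.\tag{23}$$

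### B. The density of states.

Put $\tau_J=\sum_{x\in J}v_x$ and $\tau=\operatorname{Tr}H$. A shift of the energy is equivalent to the opposite shift of all $v_x$. Differentiating their Gaussian density gives
$$N\nu_N(E)=-\sigma^{-2}\,\mathbb E\big[\tau\,\mathcal N(-\infty,E)\big].$$
A second differentiation, with $\mathcal N\le N$, gives $|\nu_N'|\le CN$.

Insert (21) into this formula, and use
$$|\mathbb E\,\tau\zeta_J|=|\mathbb E\,\tau_J\zeta_J|\le C|J|^{1/2}\ln^4(2|J|).$$
With $\nu_B$ the density of states of $H_B$, we find
$$\Big|\nu_N(E)-\sum_{B\in\mathcal P_0}\frac{|B|}N\nu_B(E)\Big|\le\frac{C\ln^4(2n)}{\sqrt n}.\tag{24}$$
Each $\nu_B$ has Lipschitz constant at most $Cn$. The choice $n=\lceil|E-E'|^{-2/3}\rceil$ therefore gives
$$|\nu_N(E)-\nu_N(E')|\le C|E-E'|^{1/4}.\tag{25}$$

For $B=\{x\}$, Lemma 2 bounds $\ln|v_x-u_x(E)|-\ln|v_x-E|$ in $L^4$. Hence $|u_x(E)|\le C(1+|E|)$ with probability at least $1/2$, and
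$$\nu_N(E)\ge\tfrac12\,p\big(C(1+|E|)\big)>0.\tag{26}$$

### C. The covariance estimate.

Now take $n=1$ in the definition of $\mathcal P_j$. Let $\mathbb E_B$ be the average over all entries $H_{xy}$ with $x,y\in B$, the other entries being fixed.

**Lemma 3.** *For every square integrable function $f$ of $H$,*
$$|\operatorname{Cov}(Y,f)|\le CN\sum_{j\ge0:\ 2^j<N}2^{-j/2}(j+1)^4\max_{J\in\mathcal P_{j+1}}\|f-\mathbb E_Jf\|_2 .$$

*Proof.* Let $Y_B=\sum_{x\in B}p(u_x(E))$ and $\partial_B=\sum_{x\in B}\partial/\partial v_x$. By (9), $p(u_x(E))$ is the bounded limit of $\pi^{-1}\mathbb E_x\operatorname{Im}G_{xx}(z)$ as $z\to E$. Since $G_{xx}=\partial\Phi/\partial v_x$,
$$\mathbb E_BY_B=\lim_{z\to E}\pi^{-1}\operatorname{Im}\mathbb E_B\,\partial_B\Phi(H).$$
Substitute $\Phi(H)=\Phi(H_B)+\Phi(H_{B^c})+\xi_B$. The first term contributes a non-random number, and the second contributes zero. For the third, Gaussian integration by parts gives
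$$\mathbb E_B\,\partial_B\xi_B=\sigma^{-2}\,\mathbb E_B[\tau_B\xi_B].$$
Lemma 2 now yields
$$\operatorname{sd}(\mathbb E_BY_B)\le C|B|^{1/2}\ln^4(2|B|).\tag{27}$$

Put $Y^{(j)}=\sum_{B\in\mathcal P_j}\mathbb E_BY_B$. Then $Y^{(0)}=Y$, and $Y^{(j)}$ is non-random once $2^j\ge N$. If $J(B)\in\mathcal P_{j+1}$ is the interval containing $B$, then
$$Y^{(j)}-Y^{(j+1)}=\sum_{B\in\mathcal P_j}(1-\mathbb E_{J(B)})\,\mathbb E_BY_B .$$
The operator $1-\mathbb E_J$ is an orthogonal projection in $L^2$ which annihilates constants. Hence
$$\operatorname{Cov}(Y^{(j)}-Y^{(j+1)},f)=\sum_{B\in\mathcal P_j}\operatorname{Cov}\big(\mathbb E_BY_B,\,f-\mathbb E_{J(B)}f\big).$$
For $2^j<N$ there are at most $2N2^{-j}$ terms. Apply the Cauchy–Schwarz inequality and (27), and sum over $j$. ∎

Let $f$ be either the function $g$, or the number of levels in a window of width at most $\eta_0$. In both cases (23), together with (14) and (15), gives
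$$\operatorname{sd}f(H_J)\le C\sqrt{|J|\eta_0}\,L^4 .$$
Cut $J$ out of the whole sample. The term $f(H_{J^c})$ is annihilated by $1-\mathbb E_J$, so Lemma 2 gives
$$\|f-\mathbb E_Jf\|_2\le C\sqrt{|J|\eta_0}\,L^4+C\ln^4(2|J|).$$
For $g$ we apply Lemma 2 directly to the two determinants, so this bound is uniform in $\eta$. Lemma 3 now yields
$$|\operatorname{Cov}(Y,f)|\le CN\Big(\eta_0^{1/2}L^9+\sum_{j\ge0}2^{-j/2}(j+1)^8\Big)\le CN.\tag{28}$$

## VI. Spectral properties.

We need two properties of the number variance: it is at most linear on small windows, and it changes little when the window is translated.

**Lemma 4.** *For all $E_1<E_2$, with $\omega=E_2-E_1$,*
$$\Gamma(E_1,E_2)\le CN\omega\,(1+\omega/\eta_0),\qquad|T(E_1,E_2)|\le CN\omega^{1/2}L^9 .$$

*Proof.* Let $f=\mathcal N(E_1,E_2)$, so that $\Gamma=\int_{E_1}^{E_2}\mathcal C_E(f)\,dE$. By interlacing, changing one diagonal entry changes $f$ by at most one. The sum in (11) is therefore $O(N)$. If $\omega\le\eta_0$, the last term of (11) is also $O(N)$, by (28). This proves the first bound for $\omega\le\eta_0$. For a larger window, divide it into $\lceil\omega/\eta_0\rceil$ equal parts and add the standard deviations.

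For the second bound, shift the potential as in Sec. V B. This gives
$$T=-\sigma^{-2}\,\mathbb E\big[\tau(f-\mathbb Ef)^2\big].$$
Let $f_J$ and $\tilde\zeta_J$ be $f(H_J)$ and $\zeta_J$ with their means subtracted, and let $t_J=\mathbb E[\tau_Jf_J^2]$. The two halves of $J$ are independent, so $\mathbb E[\tau_J(f_{J_1}+f_{J_2})^2]=t_{J_1}+t_{J_2}$. Hence
$$t_J-t_{J_1}-t_{J_2}=\mathbb E\big[\tau_J\,\tilde\zeta_J\,(f_J+f_{J_1}+f_{J_2})\big].$$
Hölder's inequality with exponents $4,4,2$, Lemma 2 and (23) bound the right side by
$$C|J|^{1/2}\cdot L^4\cdot(|J|\omega)^{1/2}L^4=C|J|\,\omega^{1/2}L^8 .$$
For a single site, $|t_J|\le C\omega^{1/2}$. Summing over the $O(L)$ levels of the dyadic partition proves the bound. ∎

## VII. Relation between the two exponents.

### A. Finite samples: proof of Theorem 2.

Multiply (16) by $k(\omega)$ and integrate. By Lemma 4 and (15), the terms containing $T$ contribute $O(N\eta_0^{1/2}L^9)=O(N)$. We integrate the remaining term by parts. There are no boundary terms, since $\bar\Gamma$ is bounded and $k(0)=k(\infty)=0$. Thus
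$$\mathcal C_E(g)=\int_0^\infty\big[q_\eta(\omega)-q_{\eta_0}(\omega)\big]\bar\Gamma(\omega)\,d\omega+O(N),\qquad q_\eta(\omega)=\frac{\omega^2-\eta^2}{(\omega^2+\eta^2)^2}.$$

The kernel satisfies
$$\big|q_\eta(\omega)-\omega^{-2}\mathbf 1_{\omega>\eta}\big|\le C\min(\eta^{-2},\eta^2\omega^{-4}).$$
By the first bound of Lemma 4, the integral of this error against $\bar\Gamma$ is $O(N)$, uniformly for $\eta\le\eta_0$. By the second bound,
$$|\bar\Gamma(\omega)-\Gamma(E,E+\omega)|\le CN\omega^{3/2}L^9 .$$
It follows that
$$\mathcal C_E(g)=\int_\eta^{\eta_0}\Gamma(E,E+\omega)\frac{d\omega}{\omega^2}+O(N).\tag{29}$$

From here on the constants may depend on a bound for $|E|$. Lemma 4 and (26) give $\chi_N(E,\omega)\le C$ for $\omega\le\eta_0$. By (25),
$$\Gamma(E,E+\omega)=N\omega\,\chi_N(E,\omega)\big[\nu_N(E)+O(\omega^{1/4})\big].$$
Compare (29) with (12), use (28), and divide by $N\nu_N(E)$. The result is
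$$\Lambda_N(E,\eta)-\Lambda_N(E,\eta_0)=\int_\eta^{\eta_0}\chi_N(E,\omega)\frac{d\omega}\omega+O(1),\tag{30}$$
uniformly for $0<\eta\le\eta_0$. By (13), $\Lambda_N(E,\eta_0)=O(\ln\ln N)$, which proves (7).

For $\omega\le1/N$, (18) and (26) give $\chi_N(E,\omega)=1+O(N\omega)$. The range $\eta<\omega<1/N$ therefore contributes $-\ln(N\eta)+O(1)$ to the integral in (7). Add $\ln\eta$ to both sides and let $\eta\to0$. By (13) we obtain (8). ∎

### B. The thermodynamic limit: proof of Theorem 1.

Fix the window $(E,E+\omega)$, and let $s_N$ be the standard deviation of its level count. In a translation invariant ensemble, all blocks of length $n$ have the same law. If $N=mn+r$ with $0\le r<n$, then (22) gives
$$\Big|s_N-\sqrt{ms_n^2+s_r^2}\Big|\le C\sqrt{N/n}\,\ln^4(2n).$$
So every limit point of $s_N/\sqrt N$ lies within $Cn^{-1/2}\ln^4(2n)$ of $s_n/\sqrt n$. As $n$ is arbitrary, the sequence converges, at this rate.

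The same argument applied to (24) shows that $\nu_N$ converges uniformly, at the same rate. Using (26), we conclude that $\chi(E,\omega)$ exists, and that
$$\Big|\sqrt{\chi_N}-\sqrt\chi\Big|\le C\ln^4(2N)\Big(\frac1{\sqrt{N\omega}}+\frac{\min(\sqrt{\chi_N},\sqrt\chi)}{\sqrt N}\Big).$$
For small $\omega$, take $N=\lceil\omega^{-2}\rceil$. Then $\omega\le\eta_0$, so $\chi_N\le C$ by Theorem 2, and hence $\chi\le C$. For $\omega$ bounded away from zero, take $N=1$. Both parts of (4) follow.

For $\omega\le\eta_0$ we now have
$$|\chi_N(E,\omega)-\chi(E,\omega)|\le C\min\Big(1,\frac{L^4}{\sqrt{N\omega}}\Big).$$
The integral of the right side against $d\omega/\omega$ over $(1/N,\eta_0)$ is $O(\ln\ln N)$. So is $\int_{\eta_0}^1\chi(E,\omega)\,d\omega/\omega$. Thus (8) implies (5), and (7) implies (6) for $\eta\le\eta_0$. For $\eta>\eta_0$, both sides of (6) are $O(\ln\ln N)$. ∎

## VIII. Conclusion.

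For the critical PRBM at any fixed $b$, the two-level statistics determine the mean eigenfunction entropy up to an error $O(\ln\ln N)$. The dimension that enters the relation with the compressibility is therefore $D_1$. This accounts for the agreement with $\chi=(1-D_2)/2$ observed in [1]: in the approximation used there, $1-D_q$ is proportional to $q$, so $(1-D_2)/2=1-D_1$.

Equation (6) ties a third exponent to the same number. If $\chi(E,\omega)\to\chi$, then at resolution $\eta=N^{-\delta}$, $0<\delta\le1$, the geometric mean of $1+|G_{xx}|$, weighted by the eigenfunction, is $\eta^{D_1-1+o(1)}$. Thus the same dimension governs the eigenfunctions in space and the local spectrum in energy.

Two questions are left open. First, we have not shown that $\chi(E,\omega)$ converges as $\omega\to0$; formulas (4)–(8) do not depend on this. Second, the compressibility is often defined by letting $N\to\infty$ with a fixed mean number of levels in the window, and then letting this number grow [6]. Our comparison (4) reaches only windows with many more than $\ln^8N$ levels, so we have not proved that this definition agrees with the one used here.

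## References

[1] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[2] F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).

[3] J. T. Chalker, V. E. Kravtsov and I. V. Lerner, JETP Lett. **64**, 386 (1996).

[4] A. D. Mirlin and F. Evers, Phys. Rev. B **62**, 7920 (2000).

[5] E. Bogomolny and O. Giraud, Phys. Rev. Lett. **106**, 044101 (2011); arXiv:1011.3686.

[6] S. Jiricek, M. Hopjan, V. Kravtsov, B. Altshuler and L. Vidmar, *Universal relation between spectral and wavefunction properties at criticality*, arXiv:2506.11675.

[7] J. Fan, F. Yang and J. Yin, *Localization lengths of power-law random band matrices*, arXiv:2604.12248.

[8] F. Wegner, Z. Phys. B **44**, 9 (1981).

[9] B. Simon and T. Wolff, Comm. Pure Appl. Math. **39**, 75 (1986).

[10] Y. Imry and S.-k. Ma, Phys. Rev. Lett. **35**, 1399 (1975); M. Aizenman and J. Wehr, Commun. Math. Phys. **130**, 489 (1990).

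[11] J. T. Chayes, L. Chayes, D. S. Fisher and T. Spencer, Phys. Rev. Lett. **57**, 2999 (1986).

[12] N. Minami, Commun. Math. Phys. **177**, 709 (1996).

[13] G. M. Graf and A. Vaghi, Lett. Math. Phys. **79**, 17 (2007); J. Bellissard, P. D. Hislop and G. Stolz, J. Stat. Phys. **129**, 649 (2007).

[14] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. **1206**, 167 (1986).
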